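\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\RunCert}{\textnormal{\textsc{RunCert}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\poly}{poly}

\title{Autonomous certification of Hamiltonian dynamics on unknown inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

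\begin{document}
\maketitle

\begin{abstract}
A Hamiltonian can be exponentially close to its target in normalized Frobenius norm and still ruin the computation that a device is asked to run. We show that a device can efficiently certify its dynamics on the states it actually receives. The inputs may be entangled, unknown and different in every run. The target may depend on time, and the faults may be nonlocal, non-Markovian and adversarial. We assume that single-qubit resets and measurements are ideal, instantaneous and chosen privately. A run whose output is kept is left untouched. Every other run is interrupted once, to reset a random subset of the qubits, and is measured shortly afterwards.

Consider a bounded-degree local target on $n$ qubits, with bounded coefficients and duration $T\geq1$. For any fixed $\alpha\in(0,1]$, our protocol uses $\bigO((nT^2/\epsilon)^{1+\alpha}\ln(1/\delta))$ runs and keeps the output infidelity, weighted by the probability of acceptance, at most $\epsilon$. With probability $1-\delta$ it accepts any Hamiltonian within $c\sqrt{\epsilon/n^{1+\alpha}}/T$ of the target in operator norm, for a constant $c>0$. It never simulates the many-body state. The exponents of $n$ and $\epsilon$ are optimal up to $\alpha$: every single-qubit protocol that leaves the kept run untouched needs $\Omega(n/\epsilon)$ runs. Protocols that interrupt each run only once also need $T^2/(\epsilon\poly(n))$ runs, as long as $T^2/\epsilon\leq2^{n/4}$. We obtain polynomial bounds for all targets of polynomial Pauli $1$-norm, and a changepoint procedure that limits the total error delivered before an alarm.
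\end{abstract}

\section{Introduction}

Quantum simulators drift, and the results that matter most are those that no classical computer can check. Flammia, Khitrin, Ma, Sikora, Tong and Zheng~\cite{FKM26} proposed that a device should monitor itself \emph{autonomously}, using single-qubit operations and no trusted reference. They test whether the Hamiltonian $H$ is close to a target $H_0$ in the normalized Frobenius norm $\norm{\cdot}_F$. Their aim is to interleave such tests with real computations, so that computations spoiled by drift can be discarded.

The Frobenius norm controls the error on an average input, and a computation does not have an average input. Take $H_0=0$ and $H=\kb{\psi}{\psi'}+\kb{\psi'}{\psi}$, where $\psi$ is the actual input and $\psi'\perp\psi$. Then $\norm{H-H_0}_F=2^{(1-n)/2}$, yet at time $\pi/2$ the output is orthogonal to the correct one. A bound in operator norm would cover every input. Certifying one requires evolution time $\Omega(2^{n/2})$, since the task contains unstructured search~\cite{FG98}.

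We therefore ask whether a device can certify its dynamics on the states that its own workload visits. These states cannot be learned or simulated efficiently in general. An arbitrary fault may also behave well on every product state and badly on them.

We show that it can, and we determine the cost up to an arbitrarily small loss in the exponents of $n$ and $1/\epsilon$. The idea is to connect the unknown state to a random product state by resetting its qubits one at a time. At one end of this path the dynamics can be tested directly. A fault that treats the two ends differently must respond to some individual qubit along the way. It then disturbs that qubit, and we can see the disturbance because we have just prepared the qubit ourselves.

\subsection{Main results}

The target is a known $n$-qubit Hamiltonian
\begin{equation}
H_0(t)=\sum_P\mu_P(t)P,\qquad 0\leq t\leq T,
\end{equation}
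where $P$ ranges over non-identity Pauli strings. Its propagator is $U_0(t)$. We call it \emph{bounded-degree} if $|\mu_P(t)|\leq1$, each term acts on at most $k$ qubits, and each qubit belongs to at most $\mathfrak d$ terms, for constants $k$ and $\mathfrak d$. This class contains short-range lattice quenches, annealing schedules and universal quantum computation.

The device operates in \emph{rounds}, under the following assumptions.
\begin{enumerate}[label=\alph*)]
\item In round $r$ the register receives an input $\psi_r$. This is an arbitrary pure state of the register and of a reference system that nobody touches. The protocol has no description of it, and it may change from round to round.
\item Over each time interval, the device applies an arbitrary channel to the register and a private memory of any finite dimension. The memory persists between rounds. The channels may depend on the round, the time, the target, and the descriptions of the inputs and the protocol.
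\item An \emph{autonomous} protocol applies adaptively chosen single-qubit gates, measurements and resets to the register. These are ideal and instantaneous. During a round, the device can learn about them only through the register.
\item Each round is a \emph{test} or a \emph{job}. In a job the protocol does nothing, and the register is delivered at time $T$.
\end{enumerate}
Let $\mathcal F_r$ be the protocol's classical record after $r$ rounds. Conditional on $\mathcal F_{r-1}$, let $\rho_r$ be the state of the register and reference that a job in round $r$ would deliver. Its infidelity is
\begin{equation}
\ell_r=1-\bra{\psi_r}U_0(T)^\dagger\rho_rU_0(T)\ket{\psi_r}.
\end{equation}
A device is \emph{$\eta$-calibrated} if in each round the register evolves under some Hamiltonian with $\norm{H(t)-H_0(t)}\leq\eta$ for all $t$. A protocol has \emph{one interruption} if each test acts at only two instants, the second being its final measurement.

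\paragraph{Certification:}
The first task is to deliver one output with a guarantee.

\begin{definition}[Run certification problem]
A protocol solves $\RunCert(\eta,\epsilon,\delta)$ in $N$ rounds if, within $N$ rounds, it either outputs Fail or outputs Pass together with the result of one job $r^*$, and:
\begin{itemize}[leftmargin=8em]
\item[(Sound):] $\E[\mathbf 1_{\mathrm{Pass}}\,\ell_{r^*}]\leq\epsilon$ for every device and all inputs;
\item[(Complete):] $\Pr[\mathrm{Pass}]\geq1-\delta$ for every $\eta$-calibrated device and all inputs.
\end{itemize}
\end{definition}
For example, if a device passes with probability at least $1/2$, its accepted output has mean infidelity at most $2\epsilon$. Throughout, $T\geq1$ and $\epsilon,\delta\in(0,1/3]$.

\begin{theorem}[Certification on unknown inputs]\label{thm:cert}
Under assumptions a)--d), an autonomous protocol with one interruption solves $\RunCert(\eta,\epsilon,\delta)$ in $N=\bigO(K\ln(1/\delta))$ rounds, in each of the following cases.
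\begin{enumerate}[label=(\roman*)]
\item The target is bounded-degree, $\alpha\in(0,1]$ is fixed, and
\begin{equation}
K=\Bigl(\frac{nT^2}{\epsilon}\Bigr)^{1+\alpha},\qquad
\eta=\frac cT\sqrt{\frac{\epsilon}{n^{1+\alpha}}}.
\end{equation}
Here $c>0$ and the implied constant depend only on $k$, $\mathfrak d$ and $\alpha$.
\item The target is arbitrary with $\sum_P|\mu_P(t)|\leq\lambda$ for all $t$, where $\lambda>0$, and
\begin{equation}
K=\frac{n^2\lceil\lambda T\rceil^4}{\epsilon^2},\qquad
\eta=\frac1{10T}\sqrt{\frac\epsilon n}.
\end{equation}
In this case all measurements are nonadaptive Pauli measurements.
\end{enumerate}
\end{theorem}

Case (ii) includes long-range models such as Rydberg arrays. For explicitly listed piecewise-polynomial coefficients, the classical computation takes polynomial time in both cases (Appendix~\ref{app:classical}).

\paragraph{Changepoint detection:}
The same tests can be mixed into a stream of jobs. Now $N$ denotes the round in which an alarm is raised.

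\begin{theorem}[Monitoring a workload]\label{thm:online}
Take the assumptions, $K$ and $\eta$ of either case of Theorem~\ref{thm:cert}. For any $\gamma\in(0,1]$ and $\mathcal A\geq3$, there is an autonomous online protocol that uses each round as a test with probability $\gamma$ and satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item Every $\eta$-calibrated device has $\E[N]\geq\mathcal A$.
\item For every device, all inputs, and all integers $m>\nu\geq0$,
\begin{equation}\label{eq:damage}
\E\Bigl[\sum_{r=\nu+1}^{\min(N,m)}\bigl(\ell_r-\tfrac34\epsilon\bigr)\Bigm|\mathcal F_\nu\Bigr]
\leq\bigO\Bigl(\frac{\epsilon K\ln\mathcal A}{\gamma}\Bigr).
\end{equation}
In particular, if $\ell_r\geq\epsilon$ for all $r>\nu$, then $\E[(N-\nu)^+\mid\mathcal F_\nu]=\bigO(K\ln(\mathcal A)/\gamma)$.
\end{enumerate}
\end{theorem}

The bound \eqref{eq:damage} does not grow with $m$, and it covers intermittent faults as well as lasting ones.

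\paragraph{Lower bounds:}
Each of the three exponents in Theorem~\ref{thm:cert}(i) is optimal up to $\alpha$ among protocols with one interruption. For $n$ and $\epsilon$ the number of interruptions does not matter.

\begin{theorem}[Limits of autonomous certification]\label{thm:lower}
Under assumptions a)--d), consider autonomous protocols that solve $\RunCert(0,\epsilon,1/3)$ in $N$ rounds, with unlimited classical computation.
\begin{enumerate}[label=(\roman*)]
\item For $H_0=0$, every such protocol has $N\geq n/(67\epsilon)$.
\item If $n$ is large enough and $T^2/\epsilon\leq2^{n/4}$, there is a bounded-degree target on a chain for which every protocol with one interruption has $N\geq T^2/(\epsilon\poly(n))$.
\item Suppose that the protocol has one interruption, at which it either leaves all qubits alone or measures and replaces all of them. Then $N=\Omega(2^{n/2})$ for every target.
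\end{enumerate}
\end{theorem}

Part (iii) explains why we reset only part of the register. Measuring the workload and running separate product-state experiments is exponentially less efficient.

\subsection{Comparison to alternative procedures}

The certification results in \cite{FKM26,GJW25,BCE26,ST26} compare an unknown Hamiltonian with $H_0$ in a norm that does not refer to the workload. They assume closed dynamics. For a lattice target of norm $\Theta(n)$ and Frobenius threshold $\sqrt\epsilon/T$, the bound in \cite{FKM26} is $\bigO(n^3T^2/\epsilon)$ samples. Our guarantee concerns the delivered state and allows arbitrary faults. In exchange, we use a partial reset during the evolution, and our tests last up to time $T$, whereas theirs are very short.

Trap-based verification and accreditation \cite{FK17,FKD19} already give security against arbitrary faults from trusted single-qubit operations, and our trust model comes from that literature. The number of trap runs can be independent of $n$. These schemes hide the job with random gates and rely on the algebra of the entangling gates; see \cite{JKD26} for an extension to certain non-Clifford gates. Since they modify the job, Theorem~\ref{thm:lower} does not apply to them. Accreditation of analog simulators \cite{JKD24,JD25} builds traps by reversing the Hamiltonian with interleaved gates. It assumes a known product input, independent errors across runs, and that inserting gates does not reduce the error.

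State certification needs a description of the ideal output. The single-qubit protocols of \cite{HPS24,GHO25} query its amplitudes or marginals, which are intractable in general. Parent-Hamiltonian methods apply to specially encoded computations \cite{HKSE17,LDH24}, or have a cost exponential in the size of a light cone \cite{HP17}.

Several ingredients of our proofs are borrowed. Checking a short evolution through its action on individual qubits underlies \cite{HLB24}, and the Pauli weights that we use are variants of the influences in \cite{MO10}. The link between sensitivity to single qubits and disturbance of product states is a theme of \cite{AR19}. Our local measurement has the conditional form used in \cite{HPS24,GHO25}, and the stabilizer moment identity is the one used in \cite{FKM26}. The sequential statistics are classical \cite{Page54,Lorden71}; spot-checking of dependent quantum data is studied in \cite{NZ26}. To our knowledge, the new elements are the partial-reset inequality, the high-order null test next to unknown qubits, and the recursion that runs these tests in parallel.

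The results have limitations. The constants in Theorem~\ref{thm:cert}(i) grow rapidly as $\alpha\to0$. We do not treat noisy or slow resets, and we do not claim that $\eta$ is optimal. The lower bounds use inputs that vary between rounds. They address the exponents separately, and do not establish the product $nT^2/\epsilon$.

\section{Certification protocol}\label{sec:cert}

We describe the protocol in Section~\ref{sec:protocol} and analyze it in Section~\ref{sec:analysis}. The main text treats bounded-degree targets. Appendix~\ref{app:general} gives the test for general targets.

\subsection{Partial-reset protocol}\label{sec:protocol}

Both upper bounds follow from a guarantee about one round. Fix the input and the state of the device's memory at the start of the round. Write $\ell$ for the infidelity that a job would have, and $q$ for the probability that a test would reject.

\begin{definition}\label{def:test}
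A test has \emph{baseline} $b\geq0$ and \emph{margin} $\Delta\in(0,1]$ if $q\leq b+\Delta$ for every $\eta$-calibrated device, and
\begin{equation}\label{eq:sound}
\ell\leq\frac\epsilon4\Bigl(1+\frac{q-b}{\Delta}\Bigr)
\end{equation}
for every device, input and memory state.
\end{definition}

\begin{proposition}\label{prop:test}
In each case of Theorem~\ref{thm:cert} there is a test with one interruption and $(b+\Delta)/\Delta^2=\bigO(K)$.
\end{proposition}

Given such a test, put $\theta=\Delta/(b+\Delta)$. The \emph{score} of a test round is
\begin{equation}
\xi_r=\mathbf 1_{\mathrm{Reject}}-b-2\Delta.
\end{equation}
Algorithm~\ref{alg:cert} runs tests until a secretly chosen round and then runs the job.

\begin{algorithm}[ht]
\caption{Run certification}\label{alg:cert}
Set $h\gets\ln(1/\delta)/\theta$ and $N\gets\lceil(h+1)/\Delta\rceil$\;
Draw $r^*$ uniformly from $\{1,\dots,N\}$\;
\For{$r=1$ \KwTo $r^*-1$}{
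Run a test, and stop with \textbf{Fail} if $\xi_1+\dots+\xi_r\geq h$\;
}
Run round $r^*$ as a job and output \textbf{Pass}\;
\end{algorithm}

To define the test, divide $[0,T]$ into $J$ \emph{slots} of length $\tau=T/J$. Fix a constant integer $p\geq2$. Call two qubits adjacent if some term of $H_0$ acts on both, and let $B(y,\rho)$ be the ball of radius $\rho$ about qubit $y$. The \emph{buffer} of $y$ is $B_y=B(y,p^3)$, which has bounded size. A \emph{pattern} is a pair $(S,Y)$ of sets of qubits such that the buffers $B_y$, $y\in Y$, are disjoint and contained in $S$.

\begin{algorithm}[ht]
\caption{Partial-reset test}\label{alg:test}
Draw a slot $j$ uniformly, and a pattern $(S,Y)$ from the distribution of Lemma~\ref{lem:pattern}\;
Let the input evolve undisturbed for $j-1$ slots\;
Reset each qubit of $S$ to an independent, uniformly random Pauli eigenstate\;
Let the register evolve for one more slot\;
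For each $y\in Y$, perform the null test of Lemma~\ref{lem:null} inside $B_y$\;
\textbf{Reject} if any null test fires\;
\end{algorithm}

\subsection{Detailed analysis of the partial-reset protocol}\label{sec:analysis}

In this subsection $C$ and the constants in $\bigO(\cdot)$ depend only on $k$, $\mathfrak d$, $p$ and $\alpha$. The value of $C$ may change between occurrences. We assume that $\tau$ is below a sufficiently small constant.

\paragraph{From jobs to slots:}
Purify the memory, and dilate the device's channel in slot $j$ to an isometry $V_j$. Let $\Gamma_j$ be the global state vector after $j$ slots of a job. Let $U_j$ be the ideal unitary of slot $j$. When $j$ is fixed we abbreviate
\[
U=U_j,\qquad A=U_j^\dagger V_j,\qquad\Gamma=\Gamma_{j-1}.
\]
For $S\subseteq[n]$, let $\mathcal P_S$ be the set of Pauli strings supported in $S$, and define
\begin{equation}
G(S)=4^{-|S|}\sum_{Q\in\mathcal P_S}QAQ\,\Gamma.
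\end{equation}
This average deletes the Pauli components of the error $A$ that act on $S$. It is used only in the analysis. At one extreme $G(\emptyset)=A\Gamma$. At the other, $G([n])=(I\otimes W)\Gamma$, where $W$ is a contraction that acts on neither the register nor the reference.

\begin{lemma}\label{lem:slots}
Let $d_j=\norm{G([n])-G(\emptyset)}$ in slot $j$. Then $\ell\leq J^2\,\E_j[d_j^2]$ for uniform $j$.
\end{lemma}
\begin{proof}
Let $R_j$ project the register and reference onto the complement of the ideal state after $j$ slots, and put $e_j=\norm{R_j\Gamma_j}$. Then $e_0=0$ and $e_J^2=\ell$. The vector $\Gamma_j$ is within $d_j$ of $(U_j\otimes W)\Gamma_{j-1}$, and $R_j(U_j\otimes W)=(U_j\otimes W)R_{j-1}$. Hence $e_j\leq e_{j-1}+d_j$. Sum over $j$ and apply Cauchy--Schwarz.
\end{proof}

\paragraph{A null test for one qubit:}
Write $\phi_x$ for the projector onto the state to which qubit $x$ was reset, and $\phi_S=\prod_{x\in S}\phi_x$. We would like to undo $U$ and check whether qubit $y$ is still in its prepared state. We cannot apply $U^\dagger$. Estimating the corresponding observable from Pauli averages would square the number of rounds. We need instead a measurement that almost never fires on an ideal device, whatever the state outside the buffer. For a projector $\Pi$, write $\widetilde\Pi=U^\dagger\Pi U$.

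\begin{lemma}[Null test]\label{lem:null}
For every qubit $y$ and every pure product state on $B_y$, there is a random projector $\Pi$, measurable by adaptive single-qubit measurements in $B_y$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\norm{\widetilde\Pi\,\phi_{B_y}}\leq C\tau^p$;
\item $\widetilde\Pi$ is within $C\tau^p$ of an operator supported on $B_y$;
\item for every vector $v$ with $\norm v\leq1$, on the register and any other systems,
\[
\norm{(I-\phi_y)v}^2\leq C\,\E_\Pi\norm{\widetilde\Pi v}^2+C\tau^{2p}.
\]
\end{enumerate}
We say that the test \emph{fires} on outcome $\Pi$.
\end{lemma}

\begin{proof}
We use two standard facts about an operator $O$ with support of bounded size. First, $U^\dagger OU=O+\bigO(\tau\norm O)$. Second, $U^\dagger OU$ is within $\bigO(\tau^p\norm O)$ of an operator supported within distance $p$ of the support of $O$. Both follow by iterating the integral form of the Heisenberg equation. Indeed, an $m$-fold commutator of $O$ with $H_0$, for $m\leq p$, contains a bounded number of terms, all supported within distance $m$.

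Choose local bases in which $\phi_z=\kb00_z$ for $z\in B_y$. Fix $x\in B(y,p^3-p^2)$, and let $\Phi=\phi_{B(x,p^2)}$. For $m=1,\dots,p$ we construct
\[
a_m=\kb01_x-f_m\,\phi_x
\qquad\text{such that}\qquad
U^\dagger a_mU\,\Phi=\bigO(\tau^m).
\]
Here $f_m=\bigO(\tau)$ is a complex linear combination of products of the operators $X_z$, $z\in B(x,(m-1)p)\setminus\{x\}$, including the empty product.

Take $f_1=0$. Suppose that $f_m$ is given and $m<p$. Approximating $U^\dagger a_mU$ on $B(x,mp)$ and applying it to the all-zero state of that ball gives
\[
U^\dagger a_mU\,\Phi=\sum_uc_uX^u\,\Phi+\bigO(\tau^p),\qquad c_u=\bigO(\tau^m),
\]
where $u$ ranges over bit strings on $B(x,mp)$. Since $(I-\phi_x)a_m=0$,
\[
(I-\phi_x)\,U^\dagger a_mU\,\Phi=(U^\dagger\phi_xU-\phi_x)\,U^\dagger a_mU\,\Phi=\bigO(\tau^{m+1}).
\]
Thus $c_u=\bigO(\tau^{m+1})$ whenever $u_x=1$. Put $g=\sum_{u:\,u_x=0}c_uX^u$ and $f_{m+1}=f_m+g$. As $g=\bigO(\tau^m)$, both $U^\dagger a_mU\Phi$ and $U^\dagger g\phi_xU\Phi$ equal $g\Phi+\bigO(\tau^{m+1})$. Their difference is $U^\dagger a_{m+1}U\Phi$, which completes the induction.

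Now measure the operators $X_z$ that appear in $f_p$. The outcomes assign a complex value $f$ to $f_p$. Then measure qubit $x$ in a basis containing the normalized vector $\ket0+f\ket1$, and fire on the other outcome. Call the firing projector $\Pi_x$. On each joint eigenspace of the $X_z$ we have $a_p^\dagger a_p=(1+|f|^2)\Pi_x$. For small $\tau$, therefore,
\[
\Pi_x\leq a_p^\dagger a_p\leq2\Pi_x.
\]
The left inequality proves (a). Property (b) holds because $\Pi_x$ is supported in $B(x,p^2-p)$ and $B(x,p^2)\subseteq B_y$.

For (c), let $D=U^\dagger a_pU-a_1$. Then $D=\bigO(\tau)$ and $D\Phi=\bigO(\tau^p)$. Also $\norm{(I-\Phi)v}\leq\sum_{z\in B(x,p^2)}\norm{(I-\phi_z)v}$. It follows that
\[
\norm{(I-\phi_x)v}=\norm{a_1v}
\leq\sqrt2\,\norm{\widetilde\Pi_xv}+C\tau\max_{z\in B(x,p^2)}\norm{(I-\phi_z)v}+C\tau^p.
\]
Apply this inequality $p$ times, starting from $x=y$. Every application is at a qubit of $B(y,p^3-p^2)$. The remaining maximum is at most $1$ and has coefficient $\bigO(\tau^p)$. We obtain
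\[
\norm{(I-\phi_y)v}\leq C\max_{x\in B(y,p^3-p^2)}\norm{\widetilde\Pi_xv}+C\tau^p.
\]
Taking $\Pi=\Pi_x$ for a uniform $x$ in this ball proves (c).
\end{proof}

\paragraph{Many null tests at once:}
Let $q(S,Y)$ be the rejection probability of Algorithm~\ref{alg:test} for the given slot and pattern, and put
\[
\hat q(S,Y)=q(S,Y)+n^3\tau^{2p}.
\]
This one probability controls a sum of $|Y|$ squared increments of $G$.

\begin{lemma}[Partial-reset inequality]\label{lem:parallel}
Let $(S,Y)$ be a pattern. For each $y\in Y$, let $S_y$ satisfy $S\setminus B_y\subseteq S_y\subseteq S$. Then
\begin{equation}
\sum_{y\in Y}\norm{G(S_y\cup\{y\})-G(S_y)}^2\leq C\,\hat q(S,Y).
\end{equation}
\end{lemma}

\begin{proof}
Expand $A=\sum_{Q\in\mathcal P_S}Q\otimes A_Q$, where $A_Q$ does not act on $S$. For $S'\subseteq S$, the vector $G(S')$ is the sum of $QA_Q\Gamma$ over those $Q$ that are trivial on $S'$. Let $\mathcal Q_y$ consist of the strings in $\mathcal P_{B_y}$ that are nontrivial at $y$. The increment at $y$ involves only strings in $\mathcal Q_y$, so
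\begin{equation}\label{eq:increment}
\norm{G(S_y\cup\{y\})-G(S_y)}^2\leq4^{|B_y|}\sum_{Q\in\mathcal Q_y}\norm{A_Q\Gamma}^2.
\end{equation}

Model the reset by moving the old qubits of $S$ to an inaccessible system and inserting the product state $\ket\phi$. The state at the end of the slot is $Uv$, where
\begin{equation}\label{eq:v}
v=\sum_{Q\in\mathcal P_S}Q\ket\phi\otimes A_Q\Gamma.
\end{equation}
For a uniformly random single-qubit Pauli eigenstate and single-qubit Paulis $\sigma,\sigma'$,
\begin{equation}\label{eq:moments}
\E\bra\phi\sigma'\sigma\ket\phi=\delta_{\sigma\sigma'},\qquad
\E\bra\phi\sigma'\ket\phi\bra\phi\sigma\ket\phi=3^{-\wt(\sigma)}\delta_{\sigma\sigma'}.
\end{equation}
Let $\Phi_y=\prod_{y'\in Y\setminus\{y\}}\phi_{B_{y'}}$. The projector $(I-\phi_y)\Phi_y$ is a tensor product, so \eqref{eq:moments} removes all cross terms from $\E_\phi\norm{(I-\phi_y)\Phi_yv}^2$. The diagonal terms are nonnegative, and those with $Q\in\mathcal Q_y$ have coefficient $2/3$. Applying Lemma~\ref{lem:null}(c) to $\Phi_yv$ gives
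\begin{equation}\label{eq:weights}
\frac23\sum_{Q\in\mathcal Q_y}\norm{A_Q\Gamma}^2
\leq\E\norm{(I-\phi_y)\Phi_yv}^2
\leq C\,\E\norm{\widetilde\Pi^{(y)}\Phi_yv}^2+C\tau^{2p},
\end{equation}
where $\Pi^{(y)}$ is the null test used in $B_y$.

Fix $\phi$ and the choices of null tests. The projectors $\widetilde\Pi^{(y)}$ commute, because the buffers are disjoint. By Lemma~\ref{lem:null}(b), $\widetilde\Pi^{(y)}$ commutes with $\Phi_y$ up to an error $C\tau^p$. By Lemma~\ref{lem:null}(a), $\norm{\Phi_y\widetilde\Pi^{(y')}}\leq C\tau^p$ for $y'\neq y$. Hence $\Phi_y$ is within $Cn\tau^p$ of $\Phi_y\prod_{y'\neq y}(I-\widetilde\Pi^{(y')})$, and
\[
\norm{\widetilde\Pi^{(y)}\Phi_yv}
\leq\Bigl\lVert\widetilde\Pi^{(y)}\prod_{y'\neq y}(I-\widetilde\Pi^{(y')})\,v\Bigr\rVert+Cn\tau^p.
\]
The square of the first term on the right is the probability that only the test at $y$ fires. These events are disjoint, and each leads to rejection. Therefore
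\[
\sum_{y\in Y}\E\norm{\widetilde\Pi^{(y)}\Phi_yv}^2\leq2q(S,Y)+Cn^3\tau^{2p}.
\]
Combine this with \eqref{eq:increment} and \eqref{eq:weights}.
\end{proof}

\paragraph{Choosing the pattern:}
We need a path of sets from $\emptyset$ to $[n]$. Testing its $n$ increments separately loses a factor $n^2$. Lemma~\ref{lem:parallel} does better, but only at sets that already contain many whole buffers. We therefore add some buffers first, use them to move cheaply, and remove them afterwards. Adding and removing buffers are smaller instances of the same problem.

\begin{lemma}\label{lem:pattern}
There is a distribution on patterns, depending only on the interaction graph, $p$ and $\alpha$, such that in every slot
\begin{equation}
\norm{G([n])-G(\emptyset)}^2\leq Cn^{1+\alpha/2}\,\E\,\hat q(S,Y).
\end{equation}
\end{lemma}

\begin{proof}
Call $\beta>1$ \emph{admissible} if there is a constant $C_\beta$ with the following property. For all $S_0,\Lambda\subseteq[n]$, some distribution on patterns, independent of $U$, $A$ and $\Gamma$, satisfies
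\begin{equation}\label{eq:admissible}
\norm{G(S_0\cup\Lambda)-G(S_0)}^2\leq C_\beta|\Lambda|^\beta\,\E\,\hat q(S,Y).
\end{equation}

The exponent $2$ is admissible. Add the qubits of $\Lambda$ one at a time. For the step from $S'$ to $S'\cup\{y\}$, use Lemma~\ref{lem:parallel} with the pattern $(S'\cup B_y,\{y\})$. Choose a step uniformly and apply Cauchy--Schwarz.

Suppose that $\beta$ is admissible. We show that $\beta'=2\beta/(\beta+1)$ is too. A bounded number of path segments can be combined at the cost of a constant factor, by mixing their distributions uniformly. Each buffer meets a bounded number of others, so greedy coloring splits $\Lambda$ into a bounded number of classes with disjoint buffers. We may thus assume that the buffers of $\Lambda$ are disjoint and that $\Lambda\neq\emptyset$.

Order $\Lambda$ uniformly at random as $y_1,\dots,y_s$. Put $m=\lfloor s^{2/(\beta+1)}\rfloor\leq s$ and $F=B_{y_1}\cup\dots\cup B_{y_m}$. Follow the path
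\[
S_0\;\longrightarrow\;S_0\cup F\;\longrightarrow\;S_0\cup F\cup\Lambda\;\longrightarrow\;S_0\cup\Lambda.
\]
For the first and last segments, apply \eqref{eq:admissible} to the pairs $(S_0,F)$ and $(S_0\cup\Lambda,F)$. Each has coefficient $C_\beta|F|^\beta\leq Cs^{\beta'}$.

The middle segment is trivial if $m=s$. Otherwise, add $y_{m+1},\dots,y_s$ in order. For the step that adds $y_i$, define
\[
Y_i=\{y_1,\dots,y_m,y_i\},\qquad
S_i'=S_0\cup\{y_{m+1},\dots,y_{i-1}\},\qquad
S_i=S_i'\cup\bigcup_{y\in Y_i}B_y.
\]
Then $(S_i,Y_i)$ is a pattern. Condition on $y_{m+1},\dots,y_{i-1}$ and on the unordered set $Y_i$. This fixes the pattern and leaves $y_i$ uniform in $Y_i$. If $y_i=y$, the step starts from
\[
S_y=S_i'\cup\bigcup_{y'\in Y_i\setminus\{y\}}B_{y'},
\]
which satisfies $S_i\setminus B_y\subseteq S_y\subseteq S_i$. By Lemma~\ref{lem:parallel}, the conditional mean of the squared increment is at most $C\hat q(S_i,Y_i)/(m+1)$. Choose $i$ uniformly. By Cauchy--Schwarz, the middle segment has coefficient $Cs^2/(m+1)\leq Cs^{\beta'}$ on average over the ordering. Averaging all three bounds over the ordering proves that $\beta'$ is admissible.

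Finally, $1-1/\beta'=\frac12(1-1/\beta)$. After a number of iterations that depends only on $\alpha$, we reach $\beta\leq1+\alpha/2$. Take $S_0=\emptyset$ and $\Lambda=[n]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}, case (i)]
Put $L=nT^2/\epsilon$, $p=\lceil1+10/\alpha\rceil$ and $J=\lceil TL^{\alpha/4}/c_0\rceil$, where the constant $c_0\in(0,1)$ is chosen last. Thus $\tau\leq c_0L^{-\alpha/4}$. Lemmas~\ref{lem:slots} and~\ref{lem:pattern} give a constant $C_1\geq1$, independent of $c_0$, with
\[
\ell\leq C_1J^2n^{1+\alpha/2}\,(q+n^3\tau^{2p}).
\]
Set $b=0$ and $\Delta=\epsilon/(4C_1J^2n^{1+\alpha/2})$. Since $(2p-2)\alpha/4\geq5$,
\begin{equation}\label{eq:background}
\frac{n^3\tau^{2p}}{\Delta}\leq4C_1L^5\tau^{2p-2}\leq4C_1c_0^{2p-2}.
\end{equation}
For small $c_0$ this is at most $1$, which proves \eqref{eq:sound}.

For an $\eta$-calibrated device we may take $\norm{A-I}\leq\eta\tau$. Then the vector $v$ in \eqref{eq:v} is within $\eta\tau$ of a unit vector fixed by $\phi_S$. Lemma~\ref{lem:null}(a) gives $\sqrt q\leq\eta\tau+Cn\tau^p$. By \eqref{eq:background}, a small enough $c_0$ ensures $q\leq2\eta^2\tau^2+\Delta/2$. This is at most $\Delta$ whenever $\eta^2\leq\epsilon/(16C_1T^2n^{1+\alpha/2})$. Lastly, $(b+\Delta)/\Delta^2=1/\Delta=\bigO(L^{1+\alpha})$.
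\end{proof}

\paragraph{From one round to many:}
Definition~\ref{def:test} holds for every memory state, so it holds conditional on $\mathcal F_{r-1}$. For a test round, \eqref{eq:sound} becomes
\begin{equation}\label{eq:drift}
\ell_r-\tfrac34\epsilon\leq\frac{\epsilon}{4\Delta}\,\E[\xi_r\mid\mathcal F_{r-1}].
\end{equation}
For an $\eta$-calibrated device, the inequality $e^\theta-1\leq\theta+\theta^2$, valid for $\theta\leq1$, gives
\begin{equation}\label{eq:mgf}
\E[e^{\theta\xi_r}\mid\mathcal F_{r-1}]
\leq\exp\bigl((b+\Delta)(\theta+\theta^2)-\theta(b+2\Delta)\bigr)=1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
By Proposition~\ref{prop:test}, Algorithm~\ref{alg:cert} has $N=\bigO(K\ln(1/\delta))$. Consider the process in which every round is a test, and let $\sigma$ be the first round at which the total score reaches $h$. The algorithm agrees with this process before round $r^*$, and it passes exactly when $\sigma\geq r^*$.

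For an $\eta$-calibrated device, $\exp(\theta(\xi_1+\dots+\xi_r))$ is a nonnegative supermartingale by \eqref{eq:mgf}. The maximal inequality gives $\Pr[\sigma<\infty]\leq e^{-\theta h}=\delta$.

For any device, the total score at round $\min(\sigma,N)$ is at most $h+1$. The event $\{\sigma\geq r\}$ is determined by $\mathcal F_{r-1}$, and $r^*$ is independent of the process. Hence \eqref{eq:drift} gives
\[
\E[\mathbf 1_{\mathrm{Pass}}\,\ell_{r^*}]
=\frac1N\,\E\sum_{r\leq\min(\sigma,N)}\ell_r
\leq\frac34\epsilon+\frac{\epsilon(h+1)}{4\Delta N}\leq\epsilon.\qedhere
\]
\end{proof}

\section{Changepoint detection}

A long period of correct operation drives the total score downward, which would mask a later fault. As in \cite{FKM26}, we avoid this with Page's cumulative sum (CUSUM) rule~\cite{Page54}, which keeps the sum nonnegative. Our observations need not be independent, so we analyze the rule through \eqref{eq:drift} and \eqref{eq:mgf}.

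\begin{algorithm}[ht]
\caption{Changepoint detection on a workload}\label{alg:online}
Set $h\gets\ln(\mathcal A)/\theta$ and $s_0\gets0$\;
\For{$r=1,2,\dots$}{
With probability $\gamma$, run a test and record its score $\xi_r$; otherwise run a job and set $\xi_r\gets0$\;
Set $s_r\gets(s_{r-1}+\xi_r)^+$, and \textbf{raise the alarm} if $s_r\geq h$\;
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
For (i), inequality \eqref{eq:mgf} remains true when jobs are mixed in. Consider the Shiryaev--Roberts statistic, defined by $R_0=0$ and
\[
R_r=(1+R_{r-1})e^{\theta\xi_r}=\sum_{i\leq r}e^{\theta(\xi_i+\dots+\xi_r)}.
\]
Then $R_r-r$ is a supermartingale. At the alarm some sum $\xi_i+\dots+\xi_N$ is at least $h$, so $R_N\geq\mathcal A$. Stopping at $\min(N,m)$ gives $\mathcal A\Pr[N\leq m]\leq\E[N]$. If $\E[N]$ is finite, letting $m\to\infty$ proves the claim.

For (ii), we may assume $N>\nu$. Since $s_r\geq s_{r-1}+\xi_r$ and $s_\nu\geq0$,
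\[
\sum_{r=\nu+1}^{\min(N,m)}\xi_r\leq s_{\min(N,m)}\leq h+1.
\]
With jobs mixed in, \eqref{eq:drift} holds with $\gamma\Delta$ in place of $\Delta$. The left side of \eqref{eq:damage} is therefore at most $\epsilon(h+1)/(4\gamma\Delta)$, and $(h+1)/\Delta=\bigO(K\ln\mathcal A)$. If $\ell_r\geq\epsilon$ for all $r>\nu$, each summand in \eqref{eq:damage} is at least $\epsilon/4$. Letting $m\to\infty$ gives the delay bound.
\end{proof}

\section{Lower bounds}

In each proof we draw the inputs at random, independently in each round. We compare the ideal device with a faulty one whose jobs all have infidelity $3\epsilon$. The first must pass with probability at least $2/3$, and the second with probability at most $1/3$. Their classical records must therefore be at total variation distance at least $1/3$.

\subsection{Dependence on system size and accuracy}

The fault here is a weak uniform field. An entangled input feels it more strongly than any product probe does, as is familiar from metrology~\cite{GLM06}.

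\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let each input be $(\ket{0^n}\pm\ket{1^n})/\sqrt2$ with a uniform sign, and let $H=\omega\sum_xZ_x$. A job has infidelity $\sin^2(n\omega T)$. This equals $3\epsilon$ at some $\omega_1$ with $n\omega_1T\leq\frac\pi2\sqrt{3\epsilon}$.

The record has the same distribution if each input is instead $\ket{0^n}$ or $\ket{1^n}$ with equal probability. Condition on these bits and on the protocol's random seed. Give each qubit in each round its own field $\omega_u$, where $u\in[n]\times[N]$. A record determines all the single-qubit operations performed, so its probability has the product form $\pi=\prod_u\pi_u(\omega_u)$. The factors are analytic, so we may ignore their isolated zeros.

For $u\neq u'$, the product form gives
\[
\E[(\partial_u\ln\pi)(\partial_{u'}\ln\pi)]=\sum_{\text{records}}\partial_u\partial_{u'}\pi=0.
\]
The Fisher information for the common field $\omega$ is thus the sum of those for the $\omega_u$. Each of these is at most $4T^2$, because the purified final state has $\omega_u$-derivative of norm at most $T$. The total is at most $4nNT^2$, and Cauchy--Schwarz gives $|\partial_\omega\Pr[\mathrm{Pass}]|\leq T\sqrt{nN}$. Integrating and removing the conditioning,
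\[
\frac13\leq\omega_1T\sqrt{nN}\leq\frac\pi2\sqrt{\frac{3\epsilon N}{n}}.
\]
Hence $N\geq4n/(27\pi^2\epsilon)\geq n/(67\epsilon)$.
\end{proof}

\subsection{Dependence on time, and the need for partial resets}

Put $d=2^n$. For an operator $E$, write $\kappa_E=\Tr(E)/d$ and $E_0=E-\kappa_EI$. We first construct a target under which the effect of an interruption soon becomes invisible to product measurements.

\begin{lemma}\label{lem:scramble}
There is $t_*=\poly(n)$ with the following property. For large $n$ and $T\leq2^n$, some bounded-degree target on a chain satisfies
\[
|\bra vUE_0U^\dagger\ket v|\leq3d^{-1/4}\norm E_F,\qquad U=U_0(t_2)U_0(t_1)^\dagger,
\]
for all product operators $E$, all product unit vectors $v$, and all $t_1,t_2\in[0,T]$ with $t_2-t_1\geq t_*$.
\end{lemma}

\begin{proof}
In each successive interval of length $4$, apply an independent Haar-random gate to a uniformly random neighboring pair. Up to a phase, the gate is generated in this time with Pauli coefficients of magnitude at most $\pi/4$. Brand\~ao, Harrow and Horodecki~\cite{BHH16} prove that $\poly(n,w,\ln(1/\zeta))$ such gates suffice for the $w$-fold twirl to be within $\zeta$ of the Haar twirl in diamond norm. Multiplication by independent unitaries preserves this property. Take $w=2n^2$ and $\zeta=d^{-2w}$, and choose $t_*$ so that every window of that length contains enough complete gates.

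Fix $t_1,t_2,v$ and a traceless Hermitian $O$ with $\norm O_F\leq1$. For Haar-random $U$, the moment $\E\bra vUOU^\dagger\ket v^w$ is a sum over permutations of $w$ elements, divided by $d(d+1)\cdots(d+w-1)$. Each summand is the product of $\Tr O^l$ over the cycle lengths $l$. Since $|\Tr O^l|\leq d^{l/2}$ for all $l\geq1$, the moment is at most $w!\,d^{-w/2}$. Passing to the random circuit changes it by at most $\zeta\norm O_1^w\leq d^{-w}$. By Markov's inequality,
\[
\Pr\bigl[|\bra vUOU^\dagger\ket v|>d^{-1/4}\bigr]\leq2(wd^{-1/4})^w=2^{-\Omega(n^3)}.
\]
Normalize each factor of $E$ in Frobenius norm, and apply this bound to the Hermitian and anti-Hermitian parts of $E_0$. The tuple $(E,v,t_1,t_2)$ has $\bigO(n)$ real parameters, and the matrix element is Lipschitz in them with constant $\poly(n)\sqrt d$. A union bound over a net of mesh $1/d$, which has $2^{\bigO(n^2)}$ points, finishes the proof.
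\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii) and (iii)]
In each round draw a Haar-random orthonormal pair $\chi,\chi'$, and use $\chi$ as the input. Choose $\vartheta\in[0,\pi/2]$ with $\sin^2\vartheta=3\epsilon$. The faulty device has
\[
H(t)=H_0(t)+\frac{i\vartheta}{T}\,U_0(t)\bigl(\kb{\chi'}{\chi}-\kb{\chi}{\chi'}\bigr)U_0(t)^\dagger.
\]
In the interaction picture it rotates $\chi$ towards $\chi'$ at rate $\vartheta/T$. Every job thus has infidelity $3\epsilon$.

Consider a test that interrupts at $t_1$ and measures at $t_2$. Refining its outcomes only increases the total variation distance. We may therefore describe the interruption by product Kraus operators $E$, with $\sum_E\norm E_F^2=1$. The final measurement has elements $c_v\kb vv$, with product unit vectors $v$ and $\sum_vc_v=d$. Both this measurement and $t_2$ may depend on $E$.

At time $t_1$ the evolved pair is still Haar-random, and we again call it $\chi,\chi'$. After outcome $E$, the state at $t_2$ is $URE\chi$. Here $U=U_0(t_2)U_0(t_1)^\dagger$, and $R$ rotates the plane of the pair through $\varphi=\vartheta(t_2-t_1)/T$. Haar second moments give
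\[
\E|\bra\chi E_0\ket\chi|^2+\E|\bra{\chi'}E_0\ket\chi|^2=\bigO(\norm E_F^2/d).
\]
Hence $RE\chi$ has mean squared distance $\bigO(\norm E_F^2/d)$ from
\[
u_E=E_0\chi+\kappa_E(\cos\varphi\,\chi+\sin\varphi\,\chi').
\]
By Cauchy--Schwarz, replacing every $RE\chi$ by $u_E$ changes the outcome probabilities by $\bigO(d^{-1/2})$ in total. The phase of $\chi'$ is uniform, so
\[
\E\,u_Eu_E^\dagger=\frac1d\Bigl[EE^\dagger-(1-\cos\varphi)\bigl(\overline{\kappa_E}E_0+\kappa_EE_0^\dagger\bigr)\Bigr].
\]
The ideal device gives $EE^\dagger/d$. The total variation distance for this test is therefore at most
\begin{equation}\label{eq:tv}
\bigO(d^{-1/2})+\sum_E\frac{\varphi^2}{2}\,|\kappa_E|\sum_v\frac{c_v}{d}\,|\bra vUE_0U^\dagger\ket v|.
\end{equation}
We always have $|\kappa_E|\leq\norm E_F$, and the inner sum is at most $\norm{E_0}_1/d\leq\norm E_F$.

For (ii), use the target of Lemma~\ref{lem:scramble}. If $t_2-t_1<t_*$, then $\varphi^2=\bigO(\epsilon t_*^2/T^2)$. Otherwise the inner sum is at most $3d^{-1/4}\norm E_F$. As $d^{-1/4}\leq\epsilon/T^2$, the bound \eqref{eq:tv} is $\bigO(\epsilon t_*^2/T^2)$.

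For (iii), every $E$ is a multiple of the identity or has rank one. In the first case $E_0=0$, and in the second $|\kappa_E|\leq d^{-1/2}\norm E_F$. Thus \eqref{eq:tv} is $\bigO(d^{-1/2})$ for every target.

These bounds hold whatever the earlier record, and jobs reveal nothing. Coupling the records round by round, $N$ times the bound must be at least $1/3$. This proves both claims.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AR19} S.~Aaronson and G.~N. Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.

\bibitem{BCE26} A.~Bluhm, M.~C. Caro, F.~Escudero Guti\'errez, J.~Lee, A.~Oufkir, C.~Rouz\'e and M.~Shin. Certifying and learning local quantum Hamiltonians. arXiv:2603.29809.

\bibitem{BHH16} F.~G.~S.~L. Brand\~ao, A.~W. Harrow and M.~Horodecki. Local random quantum circuits are approximate polynomial-designs. \emph{Commun. Math. Phys.} 346, 397 (2016).

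\bibitem{FG98} E.~Farhi and S.~Gutmann. Analog analogue of a digital quantum computation. \emph{Phys. Rev. A} 57, 2403 (1998).

\bibitem{FKD19} S.~Ferracin, T.~Kapourniotis and A.~Datta. Accrediting outputs of noisy intermediate-scale quantum computing devices. \emph{New J. Phys.} 21, 113038 (2019).

\bibitem{FK17} J.~F. Fitzsimons and E.~Kashefi. Unconditionally verifiable blind quantum computation. \emph{Phys. Rev. A} 96, 012303 (2017).

\bibitem{FKM26} S.~T. Flammia, D.~Khitrin, M.~Ma, J.~Sikora, Y.~Tong and A.~Zheng. Autonomous Hamiltonian certification and changepoint detection. arXiv:2603.26655.

\bibitem{FL11} S.~T. Flammia and Y.-K. Liu. Direct fidelity estimation from few Pauli measurements. \emph{Phys. Rev. Lett.} 106, 230501 (2011).

\bibitem{GJW25} M.~Gao, Z.~Ji, Q.~Wang, W.~Yu and Q.~Zhao. Quantum Hamiltonian certification. arXiv:2505.13217.

\bibitem{GLM06} V.~Giovannetti, S.~Lloyd and L.~Maccone. Quantum metrology. \emph{Phys. Rev. Lett.} 96, 010401 (2006).

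\bibitem{GHO25} M.~Gupta, W.~He and R.~O'Donnell. Few single-qubit measurements suffice to certify any quantum state. arXiv:2506.11355.

\bibitem{HKSE17} D.~Hangleiter, M.~Kliesch, M.~Schwarz and J.~Eisert. Direct certification of a class of quantum simulations. arXiv:1602.00703.

\bibitem{HP17} M.~Holz\"apfel and M.~B. Plenio. Efficient certification and simulation of local quantum many-body Hamiltonians. arXiv:1712.04396.

\bibitem{HLB24} H.-Y. Huang, Y.~Liu, M.~Broughton, I.~Kim, A.~Anshu, Z.~Landau and J.~R. McClean. Learning shallow quantum circuits. STOC 2024.

\bibitem{HPS24} H.-Y. Huang, J.~Preskill and M.~Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. FOCS 2024.

\bibitem{JD25} A.~Jackson and A.~Datta. Improved accreditation of analogue quantum simulation and establishing quantum advantage. arXiv:2502.06463.

\bibitem{JKD24} A.~Jackson, T.~Kapourniotis and A.~Datta. Accreditation of analogue quantum simulators. arXiv:2306.03060.

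\bibitem{JKD26} A.~Jackson, T.~Kapourniotis and A.~Datta. Quantum accreditation with non-Clifford two-qubit gates. arXiv:2605.19205.

\bibitem{LDH24} Z.~Liu, D.~Devulapalli, D.~Hangleiter, Y.-K. Liu, A.~J. Koll\'ar, A.~V. Gorshkov and A.~M. Childs. Efficiently verifiable quantum advantage on near-term analog quantum simulators. arXiv:2403.08195.

\bibitem{Lorden71} G.~Lorden. Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42, 1897 (1971).

\bibitem{MO10} A.~Montanaro and T.~J. Osborne. Quantum boolean functions. \emph{Chicago J. Theoret. Comput. Sci.} (2010).

\bibitem{NZ26} M.~Navarro and L.~Zambrano. Certifying quantum states without independence assumptions. arXiv:2606.31913.

\bibitem{Page54} E.~S. Page. Continuous inspection schemes. \emph{Biometrika} 41, 100 (1954).

\bibitem{ST26} M.~Shin and Y.~Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596.

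\bibitem{WBC22} K.~Wan, M.~Berta and E.~T. Campbell. Randomized quantum algorithm for statistical phase estimation. \emph{Phys. Rev. Lett.} 129, 030503 (2022).

\end{thebibliography}

\appendix

\section{General targets}\label{app:general}

Without bounded degree we have no null test, so we estimate the disturbance of the reset qubits directly. No buffers are needed. Keep the notation of Section~\ref{sec:analysis}, noting that Lemma~\ref{lem:slots} did not use locality. With $v$ as in \eqref{eq:v}, define
\[
\pi(S)=\E_\phi\norm{(I-\phi_S)v}^2.
\]

\begin{lemma}\label{lem:plain}
Draw $m\in[n]$ with probability proportional to $m^{-1/2}$, and then a uniform set $S$ of size $m$. Then
\[
\norm{G([n])-G(\emptyset)}^2\leq18n\,\E\,\pi(S).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:moments}, $\pi(S)=\sum_{Q\in\mathcal P_S}(1-3^{-\wt(Q)})\norm{A_Q\Gamma}^2$. For $y\in S$, the vector $G(S\setminus\{y\})-G(S)$ is the sum of the three vectors $QA_Q\Gamma$ in which $Q$ has support $\{y\}$. Hence
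\[
\sum_{y\in S}\norm{G(S)-G(S\setminus\{y\})}^2\leq\tfrac92\,\pi(S).
\]
Let $\pi_m$ be the mean of $\pi(S)$ over sets of size $m$, and add the qubits in a uniformly random order. Given the set of the first $m$ qubits, the last of them is uniform in that set. The $m$-th increment therefore has mean square at most $9\pi_m/(2m)$. Put $z=\sum_{m\leq n}m^{-1/2}\leq2\sqrt n$. The triangle and Jensen inequalities give
\[
\norm{G([n])-G(\emptyset)}\leq\sum_{m=1}^n\sqrt{\frac{9\pi_m}{2m}}\leq z\sqrt{\tfrac92\,\E\,\pi(S)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}, case (ii)]
Take $J=\lceil\lambda T\rceil$, so that $\lambda\tau\leq1$. Follow Algorithm~\ref{alg:test} with $S$ drawn as in Lemma~\ref{lem:plain}, and replace its last two steps by the following measurement. It combines Pauli sampling~\cite{FL11} with a randomized series expansion, as in~\cite{WBC22}.

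Sample a Poisson process of rate $\lambda$ on the slot. At each event time $t$, choose the operator $-i\,\mathrm{sgn}(\mu_P(t))P$ with probability $|\mu_P(t)|/\lambda$, and the zero operator with the remaining probability. Let $D$ be the time-ordered product. The Dyson series gives $\E D=e^{-\lambda\tau}U$. Let $D'$ be an independent copy of $D$, and let $g$ be a uniform element of the stabilizer group of the state prepared on $S$. Then
\[
\E[DgD'^\dagger]=\kappa\,U\phi_SU^\dagger,\qquad\kappa=e^{-2\lambda\tau}\geq e^{-2}.
\]
Write $DgD'^\dagger=cQ$, where $Q$ is a Pauli string and $|c|\leq1$. Measure $Q$ qubit by qubit to obtain $o=\pm1$, and reject with probability $(1-o\operatorname{Re}c)/2$.

Let $\bar\pi$ be the mean of $\pi(S)$ over $S$ and the slot. Then $q=b+\kappa\bar\pi/2$, with $b=(1-\kappa)/2$. Lemmas~\ref{lem:slots} and~\ref{lem:plain} give
\[
\ell\leq18nJ^2\bar\pi=36nJ^2(q-b)/\kappa.
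\]
Thus \eqref{eq:sound} holds with $\Delta=\kappa\epsilon/(144nJ^2)$. An $\eta$-calibrated device has $\bar\pi\leq\eta^2\tau^2$, so $q\leq b+\Delta$ whenever $\eta^2\leq\epsilon/(72nT^2)$. Finally, $(b+\Delta)/\Delta^2=\bigO(n^2J^4/\epsilon^2)$.
\end{proof}

\section{Classical complexity}\label{app:classical}

Suppose that the terms of $H_0$ are listed explicitly, with piecewise-polynomial coefficients. Apart from the interaction graph, a test uses the target only within one slot. It uses no information about the input or the earlier evolution.

For bounded-degree targets, the proof of Lemma~\ref{lem:pattern} samples a pattern by a recursion of constant depth. Each level needs one greedy coloring and one random permutation. Each of the at most $n$ null tests requires a bounded number of operations on matrices of bounded size. Their entries are built from iterated integrals of the coefficients, of order less than $p$. It suffices to compute these to precision $\bigO(\tau^p)$, since Lemma~\ref{lem:null} already allows errors of that size.

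For general targets, a test multiplies a constant expected number of Pauli strings. In both cases a round takes expected time polynomial in $n$, $T$, $1/\epsilon$, $\lambda$ where applicable, and the description length of $H_0$.

\end{document}
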